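\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Emin}{\mathcal{E}_{\min}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QMDP}{$\text{Q}_{\text{MDP}}$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]

\title{The Minimum Sensing Energy for Tracking a Gaussian Random Walk in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many sensors must be active per time slot, on average, to track a planar random walk with $\mathcal N(0,\sigma^2I)$ steps with bounded time-averaged mean squared error. For noiseless sensors that each watch one square cell of area $a$, the infimum over all policies is exactly $2\pi\sigma^2/a$. Below this level the mean squared error grows linearly in time. Next, we consider noisy sensors in a dense field, where any finite batch of independent readings can be ordered in each slot. Under integrability conditions on the log-likelihood ratio, the infimum is $(1+o(1))\,2\pi\sigma^2\log(\sigma^2)/W$ as $\sigma\to\infty$. Here $W$ is the Kullback--Leibler divergence of a reading from pure noise, integrated over target positions. Finally, we consider the weighted sum of energy and squared error over a lifetime that is independent of the motion and has finite variance. In the same limit, its normalized optimum converges to that of the noiseless model. A noisy sensor is thus asymptotically worth a noiseless sensor of area $W/\log\sigma^2$. The lower bounds on energy come from a functional of the belief that motion must increase, by the isoperimetric inequality, and that each reading can decrease by only a fixed amount.
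\end{abstract}

\section{Introduction}
A sensor network saves energy by switching sensors off, and pays for the saving in tracking accuracy. It is natural to expect that the energy can be made as small as desired if a large enough error is tolerated. We show that this is false for a Gaussian random walk in the plane, and we compute the level below which tracking is impossible.

Atia, Veeravalli and Fuemmeler \cite{avf} formulated the tradeoff between energy and tracking error as a partially observable Markov decision process. Their models range from a simple one, in which an active sensor sees the target exactly when it is in the sensor's cell, to one with noisy signal-strength readings. They computed approximate policies and bounded the optimum from below by revealing the target's position to the controller after every slot. They observed that their bound for noisy readings is loose when the tracking error is large. Indeed, no bound based on such a revelation can reflect the cost of finding a target that has been left unobserved for a long time.

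In this paper we study planar versions of their first and last models, with Gaussian steps of variance $\sigma^2$ per coordinate and squared error as the tracking cost. For noiseless cells of area $a$, every policy satisfies
\[
a\cdot(\text{expected activations up to time }T)+\pi\cdot(\text{mean squared error at time }T)\ \ge\ 2\pi\sigma^2T,
\]
and the resulting minimum rate $2\pi\sigma^2/a$ can be approached with bounded error. For noisy sensors we assume a dense field and the integrability conditions (\ref{eq:assume}). We prove that the same law holds asymptotically as $\sigma\to\infty$, with $a$ replaced by $W/\log\sigma^2$, where $W$ is an integrated divergence. This is the regime in which a step is long compared with the sensing range. In this regime, for an independent lifetime of finite variance, the noisy and noiseless problems also have the same normalized optimal cost at every energy price. The simple model of \cite{avf} therefore determines the limiting tradeoff for all of these sensors.

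Related work on controlled sensing has mostly addressed the structure and computation of policies. Tierney and Kadane \cite{tk} gave necessary conditions for optimal search with repeated detections. Zois and Mitra \cite{zm} established structural properties of tracking with sensing costs, and Satsangi et al.\ \cite{sat} bounded the error of greedy planning under submodularity. The performance bounds in \cite{fav,nwh}, like those in \cite{avf}, give the controller side information about the target. McCulloch and Nahum \cite{mn} studied when a diffusing target can be tracked if the whole field is monitored. Our results are closer in form to the data-rate theorems of networked control \cite{ne}, with sensor activations in place of bits. To our knowledge, the minimum average energy had not been determined for either of our models.

Several ingredients come from elsewhere. Our functional is a smoothed form of Massey's guesswork \cite{massey}, which is the mean paging cost in cellular networks \cite{ry}. Hajek, Mitzel and Yang \cite{hmy} applied Riesz's rearrangement inequality to paging a random walk, and the case $p=\infty$ of Lemma~\ref{lem:motion} also follows from that inequality; see also Wang and Madiman \cite{wm}. Our proof for general $p$ combines the coarea formula with isoperimetry, as in \cite{talenti}. Locating one signal among $N$ positions without feedback is known to take about $(\log N)/D$ samples, where $D$ is a divergence \cite{ctw,malloy}. The truncated second moment argument in Lemma~\ref{lem:dilute} is of the kind used for channel resolvability \cite{hv}. The main task here is to obtain a sharp bound per reading that is uniform over beliefs, sensor placements and time horizons.

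Section~\ref{sec:problem} defines the models and states the theorems. Section~\ref{sec:bounds} constructs the policies and proves the matching lower bounds. Section~\ref{sec:results} treats the full tradeoff and its saturation point, and Section~\ref{sec:conc} concludes.

\section{Scheduling Problem}
\label{sec:problem}
We write $|A|$ for the area of a set, $\gamma_s$ for the density of $\mathcal N(0,sI)$ on $\R^2$, and $w(A)=\int_Aw$ for a density $w$. Logarithms are natural. The letter $C$ denotes constants that may change from line to line.

The target starts at $X_0=0$ and takes independent steps with density $\gamma_{\sigma^2}$. In slot $t$, a central controller uses its earlier readings, and possibly private randomness, to select $k_t$ sensors. It receives their readings together and announces an estimate $\hat X_t$. We put $e_t=\E|X_t-\hat X_t|^2$.

\subsection{Simple sensing model}
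The plane is tiled by square cells of area $a$, each with one sensor. The controller observes $X_t$ if it lies in an active cell, and receives an erasure otherwise.

We also use an idealization, the \emph{region model}. Here the controller activates any Borel set $A_t$, spends energy $|A_t|$, and observes $X_t$ if and only if $X_t\in A_t$.

\subsection{Noisy observation model}
\label{sec:noisy}
The controller selects any finite list of points $z_1,\dots,z_{k_t}\in\R^2$. Given the trajectory and the past, the readings $Y_i$ are independent with laws $Q_{X_t-z_i}$. Free placement models a dense field, and lower bounds for it apply to every fixed deployment.

We assume that $Q_x$ has a jointly measurable density $L(x,\cdot)$ with respect to a law $Q_\infty$, which represents pure noise. Let $D(x)$ and $v(x)$ be the mean and variance of $\log L(x,Y)$ under $Q_x$, both assumed finite. Thus $D(x)$ is the divergence of $Q_x$ from $Q_\infty$. We require
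\begin{equation}
W:=\int D(x)\,dx>0,\qquad \int D(x)\log(2+|x|)\,dx<\infty,\qquad \int v(x)\,dx<\infty.
\label{eq:assume}
\end{equation}
For example, if $Q_x=\mathcal N(m(x),1)$ and $Q_\infty=\mathcal N(0,1)$, then $D=m^2/2$ and $v=m^2$. In this case (\ref{eq:assume}) holds for every nonzero continuous response that decays like $|x|^{-\alpha}$ with $\alpha>1$.

We write $\E_\infty$ for expectation when all readings are independent with law $Q_\infty$. Define
\[
h(x)=\E_\infty\big(\sqrt{L(x,Y)}-1\big)^2,\qquad W_H=\int h(x)\,dx .
\]
Squared Hellinger distance is at most divergence, so $h\le D$ and $W_H\le W$. For $\sigma>1$ put
\[
\ell=\log\sigma^2,\qquad a_\sigma=W/\ell .
\]
In all limits $\sigma\to\infty$, the sensor is held fixed.

\subsection{Optimal scheduling}
A policy is \emph{stable} if $\limsup_T\frac1T\sum_{t\le T}e_t<\infty$. Its \emph{energy rate} is $\limsup_T\frac1T\sum_{t\le T}\E k_t$. Let $\Emin$ be the infimum of the energy rates of stable policies.

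\begin{theorem}
\label{thm:simple}
In the simple sensing model, for all $\sigma,a>0$, every policy and every $T\ge1$,
\begin{equation}
a\sum_{t\le T}\E k_t+\pi e_T\ \ge\ 2\pi\sigma^2T.
\label{eq:law}
\end{equation}
Moreover, $\Emin=2\pi\sigma^2/a$. Both statements hold in the region model with $a=1$ and $k_t=|A_t|$.
\end{theorem}

In particular, an energy rate $\mathcal E<\Emin$ forces $\liminf_T e_T/T\ge2\sigma^2(1-\mathcal E/\Emin)$.

\begin{theorem}
\label{thm:noisy}
Consider the noisy observation model under (\ref{eq:assume}).

(i) For every $\sigma>0$, $\Emin\ge\pi\sigma^2/(2W_H)$.

(ii) For every $\eps>0$ there is $\sigma_0$, depending only on $\eps$ and the sensor, such that for all $\sigma\ge\sigma_0$, every policy and every $T\ge1$,
\[
a_\sigma\sum_{t\le T}\E k_t+\pi e_T\ \ge\ (1-\eps)\,2\pi\sigma^2T.
\]

(iii) As $\sigma\to\infty$,
\[
\Emin=(1+o(1))\,\frac{2\pi\sigma^2\log\sigma^2}{W}.
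\]
\end{theorem}

The objective in \cite{avf} is a weighted sum of energy and error, accumulated until the target leaves. Let the lifetime $\tau$ be independent of everything else, with $\E\tau^2<\infty$, and put $\omega_t=\Pr[\tau\ge t]$. For an energy price $c>0$, define
\begin{align*}
V_\sigma(c)&=\sigma^{-2}\inf\sum_{t\ge1}\omega_t\,(e_t+c\,a_\sigma\E k_t)&&\text{in the noisy model,}\\
V(c)&=\inf\sum_{t\ge1}\omega_t\,(e_t+c\,\E|A_t|)&&\text{in the region model with }\sigma=1.
\end{align*}

\begin{theorem}
\label{thm:equiv}
Under (\ref{eq:assume}), for every such lifetime and every $c>0$, $V_\sigma(c)\to V(c)$ as $\sigma\to\infty$.
\end{theorem}

Theorem~\ref{thm:equiv} fixes the lifetime before $\sigma$ grows, so it does not imply Theorem~\ref{thm:noisy}. The latter also has to exclude policies that accumulate faint evidence over arbitrarily long times.

\begin{remark}
Suppose the step covariance is $\Sigma=\sigma^2\Sigma_0$, with $\Sigma_0$ fixed and $\det\Sigma_0=1$. An area-preserving linear map makes the steps isotropic and preserves stability, $W$ and (\ref{eq:assume}). The proofs use only the area and boundedness of the cells. Hence both formulas for $\Emin$ hold with $\sigma^2=\sqrt{\det\Sigma}$.
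\end{remark}

\section{Scheduling Policies and Lower Bounds}
\label{sec:bounds}
Throughout this section and the next, $\eps\in(0,1/4)$.

\subsection{Scanning a region with noisy sensors}
We first show how a batch of noisy readings imitates a noiseless observation of a region.

\begin{lemma}
\label{lem:scan}
There are constants $R_1,c_1,C>0$, depending only on $\eps$ and the sensor, with the following property. Let $A$ be a bounded set and let $A^+$ be its closed $R_1$-neighborhood. Take readings at the points of a Poisson process of intensity $\rho$ on $A^+$. Then there is a rule that returns either an erasure or a point $\hat x\in A^+$ such that, for every target position $x$,
\begin{align*}
\Pr[\text{erasure}]&\le e^{-c_1\rho}\quad\text{if }x\in A,\\
\Pr[\text{a point is returned and }|\hat x-x|>R_1]&\le C|A^+|\,e^{-(1-\eps)W\rho}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $L_K$ be $L$ clipped to $[1/K,K]$. Put $g(x,y)=\log\big(L_K(x,y)/(1+1/K)\big)$ for $|x|\le R_0$, and $g=0$ otherwise. Then $g$ is bounded and $\E_\infty e^{g(x,Y)}\le1$. By monotone convergence we can choose $R_0$ and then $K$ so that
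\begin{equation}
\int\E_{Q_{x+s}}\,g(x,Y)\,dx>(1-\eps/4)W
\label{eq:score}
\end{equation}
for $s=0$. Translations in $x$ are continuous in $L^1_{\rm loc}(dx\otimes Q_\infty)$, so there is $\delta\in(0,1)$ such that (\ref{eq:score}) holds for all $|s|\le\delta$.

The candidates are the points of $\delta\mathbb Z^2$ within distance $\delta$ of $A$. Candidate $b$ has score $S(b)=\sum_ig(b-z_i,Y_i)$. The rule returns a candidate with score at least $(1-\eps/2)W\rho$ if there is one. Take $R_1\ge R_0+2$. Then there are at most $C|A^+|$ candidates, and the exponential formula for Poisson processes gives
\[
\log\E e^{\theta S(b)}=\rho\int_{|z-b|\le R_0}\big(\E_{Q_{x-z}}e^{\theta g(b-z,Y)}-1\big)\,dz .
\]

If $x\in A$, some candidate has $|b-x|\le\delta$. For $-1\le\theta<0$, the right side is then at most $\rho\,(\theta(1-\eps/4)W+C\theta^2)$ by (\ref{eq:score}). Chernoff's bound with small $|\theta|$ gives the first claim.

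If $|b-x|>R_1$, take $\theta=1$. By Pinsker's inequality, the integrand is at most $C\sqrt{D(x-z)}$. Since $D$ is integrable, the Cauchy--Schwarz inequality bounds the integral by $\eps W/2$ once $R_1$ is large. Markov's inequality and a union bound give the second claim.
\end{IEEEproof}

We call this procedure a \emph{scan} of $A$. It is \emph{faulty} if it erases although $x\in A$, or returns a point farther than $R_1$ from $x$. A scan of \emph{level} $i\ge0$ uses intensity $(1+i)\rho_0$, where
\[
\rho_0=\frac1{(1-2\eps)\,a_\sigma}.
\]
Since $(1-\eps)/(1-2\eps)\ge1+\eps$, its probability of being faulty is at most
\begin{equation}
e^{-c_1(1+i)\rho_0}+C\,\frac{|A^+|}{\sigma^2}\,\sigma^{-2\eps(1+i)}.
\label{eq:fault}
\end{equation}
This bound holds conditionally on the whole trajectory and on all earlier scans.

In the simple model, a scan of any level activates the cells that meet $A$. It is never faulty, and any point it returns is exact. There we set $\rho_0=1/a$ and let $R_1$ be the cell diameter. In both models, a level-$i$ scan uses at most $(1+i)\rho_0|A^+|$ readings on average.

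\subsection{Sleep-and-sweep policies}
\begin{lemma}
\label{lem:sweep}
There is a stable policy with energy rate at most $(2\pi+\eps)\rho_0\sigma^2$. This holds for every $\sigma$ in the simple model, and for all sufficiently large $\sigma$ in the noisy model.
\end{lemma}

\begin{IEEEproof}
Measure lengths in units of $\sigma$. We choose a large integer $J$, then a large integer $n\ge J$, and then, in the noisy model, a large $\sigma$. In either model we can arrange that $R_1/\sigma\le n^{1/4}$.

The policy runs in cycles. Each cycle has a center $b$, which serves as the estimate throughout the cycle. The first center is $0$. A cycle proceeds as follows.
\begin{enumerate}
\item Sleep for $n$ slots.
\item In slot $n+j$, for $1\le j\le J$, scan at level $0$ the annulus
\[
(j-1)\sqrt{n/J}-n^{1/4}\le|x-b|\le j\sqrt{n/J}+n^{1/4}.
\]
\item In slot $n+J+i$, for $i\ge1$, scan at level $i$ the disc of radius $r_i=2^i\sqrt{Jn}$ about $b$.
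\end{enumerate}
The cycle ends as soon as a point is returned, and that point is the next center. By (\ref{eq:fault}), each level-$i$ scan is faulty with probability at most $\eta^{1+i}$, where $\eta\to0$ as $\sigma\to\infty$ for fixed $J$ and $n$. In the simple model $\eta=0$. We may assume $\eta\le1/32$.

\emph{Stability.} Let $O$ be the target's offset from the center at the start of a cycle. Let $S_t$ be its displacement over the next $t$ slots, which is independent of $O$. We show by induction that $\E|O|^4\le1$ in every cycle. In the first cycle $O=0$.

Assume the bound for the current cycle, and let $N$ be the number of discs scanned. For $i\ge1$, the event $N>i$ requires that the $i$th disc miss the target or that its scan be faulty. Markov's inequality for fourth moments gives
\begin{equation}
\Pr[N>i]\le\eta^{1+i}+C(1+i)^2\,16^{-i}J^{-2}.
\label{eq:tail}
\end{equation}
In particular, the cycle ends almost surely. In the simple model, the next offset $O'$ is zero. In the noisy model, $|O'|\le R_1/\sigma$ unless the last scan is faulty. If that scan has level $i\ge0$ and occurs in slot $t$, then $|O'|\le|O+S_t|+3\cdot2^i\sqrt{Jn}$ in any case. Summing over the possible faulty scans gives
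\[
\E|O'|^4\le(R_1/\sigma)^4+C_{J,n}\sum_{i\ge0}\eta^{1+i}16^i,
\]
which is at most $1$ for large $\sigma$. This completes the induction.

By (\ref{eq:tail}) and the Cauchy--Schwarz inequality, the expected sum of $|O+S_t|^2$ over a cycle is bounded uniformly over cycles. The first $T$ slots lie within the first $\lceil T/n\rceil$ cycles, so the policy is stable.

\emph{Energy.} Put $\xi=|O+S_n|/\sqrt n$, so that $\E\xi^2\le2+1/n$ and $\E\xi^4\le C$. Call the cycle good if $\xi\le\sqrt J$, if $|S_{n+j}-S_n|\le n^{1/4}$ for all $j\le J$, and if no annulus scan is faulty. It fails to be good with probability at most $CJ^{-2}+o_n(1)+J\eta$, where $o_n(1)\to0$ as $n\to\infty$ for fixed $J$.

A good cycle ends no later than annulus $\lceil\xi\sqrt J\rceil$. The neighborhoods $A^+$ that it scans have total area at most $\pi n(\xi+J^{-1/2})^2+C_Jn^{3/4}$. In any other cycle, the annuli and the first disc contribute area at most $CJn$. By (\ref{eq:tail}), the later discs, weighted by one plus their level, contribute in expectation at most
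\[
\sum_{i\ge1}C(2+i)\,4^iJn\Pr[N>i]\le Cn\,(J\eta+J^{-1}).
\]
The expected number of readings in a cycle is therefore at most
\[
\rho_0\sigma^2\,n\,\big(2\pi+CJ^{-1/2}+o_n(1)+CJ^2\eta\big).
\]
Choosing the parameters in the stated order, and again counting $\lceil T/n\rceil$ cycles, proves the lemma.
\end{IEEEproof}

Letting $\eps\to0$ gives the upper bounds on $\Emin$ in Theorems~\ref{thm:simple} and~\ref{thm:noisy}(iii). The region model is covered because it can imitate cells of unit area.

\subsection{Lower bounds from pairwise confusion}
For $1\le p<\infty$ and $\alpha,\beta>0$, let $M_p(\alpha,\beta)=(\alpha^{-p}+\beta^{-p})^{-1/p}$. Set $M_p=0$ when $\alpha\beta=0$, and $M_\infty=\min$. Each $M_p$ is continuous, nondecreasing, concave and homogeneous of degree one, and $2^{-1/p}M_\infty\le M_p\le M_\infty$. For $f\ge0$ define
\[
G_p(f)=\frac12\iint M_p\big(f(x),f(y)\big)\,dx\,dy .
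\]
We identify a probability measure with its density, and set $G_p=0$ if it has none. The quantity $G_\infty(f)$ is the expected area examined when locations are searched in decreasing order of $f$.

For a probability density $f$ and all $x,b\in\R^2$,
\begin{equation}
\int M_p\big(f(x),f(y)\big)\,dy\le1,\qquad G_p(f)\le\pi\int|x-b|^2f(x)\,dx .
\label{eq:basic}
\end{equation}
The first bound uses $M_p\le f(y)$. For the second, use symmetry to write $G_p$ as the integral of $M_p$ over $\{|y-b|\le|x-b|\}$, and then use $M_p\le f(x)$.

The next lemma shows that motion raises $G_p$ at a fixed rate, whatever the belief.

\begin{lemma}
\label{lem:motion}
For every probability measure $\nu$ on $\R^2$ with finite second moment, every $p\in[1,\infty]$ and every $t>0$,
\[
G_p(\nu*\gamma_t)\ge G_p(\nu)+2^{-1/p}\,2\pi t .
\]
\end{lemma}

\begin{IEEEproof}
The case $p=\infty$ follows by taking limits, so let $M=M_p$ with $p<\infty$. Let $B,B'$ be independent with density $\gamma_\delta$. For a density $f$ with finite second moment,
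\[
G_p(f*\gamma_\delta)-G_p(f)=\frac12\iint\Big[M\big(\E f(x+B),\E f(y+B')\big)-\E M\big(f(x+B),f(y+B')\big)\Big]dx\,dy .
\]
The bracket is nonnegative by concavity. Hence $s\mapsto G_p(\nu*\gamma_s)$ is nondecreasing and is at least $G_p(\nu)$. It suffices to show that its lower right derivative at each $s>0$ is at least $2\pi M(1,1)$.

Take $f=\nu*\gamma_s$, which is smooth, positive and bounded, and vanishes at infinity. As $\delta\to0$, the bracket divided by $\delta$ converges pointwise to
\[
-\tfrac12M_{\alpha\alpha}|\nabla f(x)|^2-\tfrac12M_{\beta\beta}|\nabla f(y)|^2,
\]
with the derivatives of $M$ evaluated at $(f(x),f(y))$. Homogeneity gives $M_{\alpha\alpha}=-(\beta/\alpha)M_{\alpha\beta}$ and $M_{\beta\beta}=-(\alpha/\beta)M_{\alpha\beta}$, and $M_{\alpha\beta}\ge0$. By the inequality of arithmetic and geometric means, the limit is at least $M_{\alpha\beta}|\nabla f(x)||\nabla f(y)|$.

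Let $P(\alpha)$ be the length of $\{f=\alpha\}$. By Fatou's lemma and the coarea formula in each variable, the lower right derivative is at least
\[
\frac12\int_0^\infty\!\!\int_0^\infty M_{\alpha\beta}(\alpha,\beta)\,P(\alpha)P(\beta)\,d\alpha\,d\beta .
\]
The isoperimetric inequality gives $P(\alpha)^2\ge4\pi|\{f>\alpha\}|$ for almost every $\alpha$. Thus $P(\alpha)P(\beta)\ge4\pi|\{f>\max(\alpha,\beta)\}|$, and the last display is at least
\[
2\pi\int\!\int_0^{f(x)}\!\!\int_0^{f(x)}M_{\alpha\beta}\,d\alpha\,d\beta\,dx=2\pi\int M\big(f(x),f(x)\big)\,dx=2\pi M(1,1).
\]
Since $M(1,1)=2^{-1/p}$, the lemma follows.
\end{IEEEproof}

Let $\nu_t$ be the belief after slot $t$, that is, the law of $X_t$ given the readings so far and the controller's randomness. The belief just before the readings of slot $t$ has density $\mu=\nu_{t-1}*\gamma_{\sigma^2}$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:simple}]
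Let $A_t$ be the active region. After a detection, $G_\infty(\nu_t)=0$. After an erasure, $\nu_t$ is proportional to $\mu\ind_{A_t^c}$. By homogeneity and the first bound in (\ref{eq:basic}), the conditional expectation of $G_\infty(\nu_t)$ given the past is
\[
G_\infty(\mu\ind_{A_t^c})\ge G_\infty(\mu)-|A_t|\ge G_\infty(\nu_{t-1})+2\pi\sigma^2-|A_t| .
\]
Sum over $t\le T$ and use $\E G_\infty(\nu_T)\le\pi e_T$. This gives (\ref{eq:law}), since $|A_t|=ak_t$. A stable policy has $e_T$ bounded along a subsequence, so its energy rate is at least $2\pi\sigma^2/a$. Lemma~\ref{lem:sweep} gives the reverse inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noisy}(i)]
Process the readings of a slot one at a time. Let $f$ be the belief before a reading $Y$ taken at $z$, and put $L_x=L(x-z,Y)$. By homogeneity, the expected value of $G_1$ after the reading is
\[
\frac12\iint\E_\infty M_1\big(f(x)L_x,f(y)L_y\big)\,dx\,dy .
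\]
Since $M_1(\alpha,\beta)=\alpha\beta/(\alpha+\beta)$ and $\E_\infty L_x=1$, the Cauchy--Schwarz inequality gives
\[
\frac{\E_\infty M_1(\alpha L_x,\beta L_y)}{M_1(\alpha,\beta)}\ge\big(\E_\infty\sqrt{L_xL_y}\big)^2\ge1-\E_\infty\big(\sqrt{L_x}-\sqrt{L_y}\big)^2\ge1-2h(x-z)-2h(y-z).
\]
By (\ref{eq:basic}), each reading lowers $G_1$ by at most $2W_H$ in expectation. Each step raises it by at least $\pi\sigma^2$. Summing as before gives $2W_H\sum_{t\le T}\E k_t+\pi e_T\ge\pi\sigma^2T$, and the claim follows.
\end{IEEEproof}

\subsection{The sharp lower bound for noisy sensors}
The preceding argument misses a factor of order $\log\sigma^2$. The reason is that the next step averages the likelihood ratio over an area of order $\sigma^2$. Evidence of much less than $\log\sigma^2$ nats about a location does not survive this averaging. The next lemma makes this precise, with errors proportional to the number of readings. For a list $z_1,\dots,z_k$ we now write $L_x=\prod_iL(x-z_i,Y_i)$.

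\begin{lemma}
\label{lem:dilute}
There are numbers $\chi_\sigma\to0$, depending only on $\eps$ and the sensor, with the following property. For every list $z_1,\dots,z_k$ there are a set $A$ and a function $r\ge0$ with
\[
|A|\le\frac{ka_\sigma}{1-2\eps},\qquad\int r\le\chi_\sigma ka_\sigma .
\]
For every probability density $w\le1/(\eps\sigma^2)$ there is a random variable $U$, with mean $u=\E_\infty U$, such that
\[
0\le U\le\int_{A^c}w(x)L_x\,dx,\qquad w(A^c)-u\le\int wr,\qquad\E_\infty\big(\sqrt U-\sqrt u\big)^2\le\int wr .
\]
\end{lemma}

\begin{IEEEproof}
Put $R=\sigma^{\eps/4}$ and $\Lambda=e^{(1-\eps)\ell}=\sigma^{2-2\eps}$. Call $z_i$ near $x$ if $|x-z_i|\le R$, and far otherwise. Factor $L_x=N_xF_x$ into the contributions of near and far readings. Define
\[
A=\Big\{x:\sum_{z_i\text{ near }x}D(x-z_i)>(1-2\eps)\ell\Big\}.
\]
The sum integrates to at most $kW$, which gives the bound on $|A|$. Let
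\[
\tilde N_x=N_x\ind\{N_x\le\Lambda,\ x\notin A\},\qquad U=\int w(x)\tilde N_xF_x\,dx,\qquad U_0=\int w(x)\tilde N_x\,dx .
\]
Under $\E_\infty$, the factor $F_x$ has mean one and is independent of $\tilde N_x$. Hence $U_0$ also has mean $u$.

For $x\notin A$, the quantity $1-\E_\infty\tilde N_x$ is the probability that $\log N_x>(1-\eps)\ell$ when the target is at $x$. By Chebyshev's inequality it is at most
\[
r_1(x)=(\eps\ell)^{-2}\sum_iv(x-z_i).
\]
Thus $w(A^c)-u\le\int wr_1$.

Next, the triangle inequality in $L^2(w)$ gives $(\sqrt U-\sqrt{U_0})^2\le\int w\tilde N_x(\sqrt{F_x}-1)^2dx$. Using independence, and bounding squared Hellinger distance by divergence, we obtain
\[
\E_\infty\big(\sqrt U-\sqrt{U_0}\big)^2\le\int wr_2,\qquad r_2(x)=\sum_{z_i\text{ far from }x}D(x-z_i).
\]

Finally, let $H$ be the union of the discs of radius $R$ about the $z_i$. Outside $H$ we have $\tilde N_x=1$, so $u+w(H)\ge1$. The variables $\tilde N_x$ and $\tilde N_y$ are independent when $|x-y|>2R$, and their covariance is always at most $\Lambda\E_\infty\tilde N_x$. Therefore
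\[
\operatorname{Var}_\infty U_0\le\zeta\int_Hw(x)\,\E_\infty\tilde N_x\,dx\le\zeta\min\{u,w(H)\},\qquad\zeta=\frac{4\pi R^2\Lambda}{\eps\sigma^2}.
\]
Since $\max\{u,w(H)\}\ge1/2$, it follows that
\[
\E_\infty\big(\sqrt{U_0}-\sqrt u\big)^2\le\frac{\operatorname{Var}_\infty U_0}{u}\le2\zeta\,w(H).
\]
If $u=0$, the left side is zero and the final bound still holds.

The function $r=r_1+2r_2+4\zeta\ind_H$ therefore has the required properties, and
\[
\int r\le k\Big[(\eps\ell)^{-2}\int v+2\int_{|x|>R}D+4\pi R^2\zeta\Big].
\]
By (\ref{eq:assume}), the three terms are $O(\ell^{-2})$, $o(1/\log R)$ and $O(\sigma^{-\eps})$. Each is $o(1/\ell)$.
\end{IEEEproof}

The lemma controls fluctuations only in mean square. The function $M_\infty$ has a corner and responds to fluctuations at first order, so we work with finite $p$.

\begin{lemma}
\label{lem:pair}
For $1\le p<\infty$ there is a constant $C_p$ with the following property. For a random variable $U\ge0$ with mean $u\le1$, put
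\[
\kappa(U)=\frac{1-u}{1-\eps}+\frac{C_p}{\eps}\,\E\big(\sqrt U-\sqrt u\big)^2 .
\]
Then any two such variables, however dependent, satisfy
\[
\E M_p(\alpha U,\beta U')\ge M_p(\alpha,\beta)\big(1-\kappa(U)-\kappa(U')\big)\qquad(\alpha,\beta>0).
\]
\end{lemma}

\begin{IEEEproof}
If either mean is below $\eps$, the right side is negative. So assume $u,u'\ge\eps$. For a suitable $C_p$, all $\theta\in(0,1)$ and all $s,s'\ge0$,
\[
\big(\theta s^{-2p}+(1-\theta)s'^{-2p}\big)^{-1/p}\ge\theta s^2+(1-\theta)s'^2-C_p\big[(s-1)^2+(s'-1)^2\big].
\]
On $[1/2,3/2]^2$ this is Taylor's theorem, uniformly in $\theta$, because the two means agree to first order at $(1,1)$. Outside that square, the right side is nonpositive if $C_p\ge10$.

Substitute $s^2=U/u$, $s'^2=U'/u'$ and $\theta=(\alpha u)^{-p}/((\alpha u)^{-p}+(\beta u')^{-p})$. Taking expectations gives
\[
\E M_p(\alpha U,\beta U')\ge M_p(\alpha u,\beta u')\Big(1-\frac{C_p}\eps\E\big[(\sqrt U-\sqrt u)^2+(\sqrt{U'}-\sqrt{u'})^2\big]\Big).
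\]
The claim follows from $(u+u'-1)M_p(\alpha,\beta)\le M_p(\alpha u,\beta u')\le M_p(\alpha,\beta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noisy}(ii) and (iii)]
Put $p=1/\eps$ and $s=\eps\sigma^2$. We follow the functional of a slightly blurred belief,
\[
\Phi_t=\E\,G_p(\nu_t*\gamma_s).
\]
Condition on the past before slot $t$. This fixes $\mu=\nu_{t-1}*\gamma_{\sigma^2}$ and the list of $k_t$ sensors. Define
\[
f=\mu*\gamma_s,\qquad w_y(x)=\frac{\mu(x)\gamma_s(y-x)}{f(y)} .
\]
Each $w_y$ is a probability density. We claim that, whatever $\nu_{t-1}$ is,
\begin{equation}
w_y(x)\le\frac1{\eps\sigma^2},\qquad\int w_y(x)\,dy\le(1+\eps)^2 .
\label{eq:weights}
\end{equation}
The function $\log\mu(x)+|x|^2/(2\sigma^2)$ is the logarithm of a Laplace transform, and so is convex. Its tangent plane at a given $x$ yields a point $b$ such that
\[
\mu(x')\ge\mu(x)\,\frac{\gamma_{\sigma^2}(x'-b)}{\gamma_{\sigma^2}(x-b)}\qquad\text{for all }x'.
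\]
Convolving in $x'$ with $\gamma_s$ bounds $f(y)$ from below, and gives
\[
w_y(x)\le\frac{\gamma_{\sigma^2}(x-b)\,\gamma_s(y-x)}{\gamma_{\sigma^2+s}(y-b)}=\gamma_{s/(1+\eps)}\Big(x-b-\frac{y-b}{1+\eps}\Big).
\]
Both bounds in (\ref{eq:weights}) follow, since $b$ does not depend on $y$.

The unnormalized blurred posterior at $y$ is $f(y)\int w_y(x)L_x\,dx$. It is at least $f(y)U_y$, where $U_y$ is given by Lemma~\ref{lem:dilute} for the density $w_y$. By homogeneity, Lemma~\ref{lem:pair} and (\ref{eq:basic}), the conditional expectation of $G_p(\nu_t*\gamma_s)$ is at least
\[
\frac12\iint\E_\infty M_p\big(f(y)U_y,f(y')U_{y'}\big)\,dy\,dy'\ \ge\ G_p(f)-\int\kappa(U_y)\,dy .
\]
Lemma~\ref{lem:dilute} and the second bound in (\ref{eq:weights}) give
\[
\int\kappa(U_y)\,dy\le(1+\eps)^2\Big[\frac{|A|+\int r}{1-\eps}+\frac{C_p}{\eps}\int r\Big]\le(1+C\eps)\,a_\sigma k_t
\]
for all $\sigma\ge\sigma_0$. Here $C$ is an absolute constant, and $\sigma_0$ depends only on $\eps$ and the sensor.

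Since $f=(\nu_{t-1}*\gamma_s)*\gamma_{\sigma^2}$ and $2^{-1/p}\ge1-\eps$, Lemma~\ref{lem:motion} now yields
\[
\Phi_t\ge\Phi_{t-1}+(1-\eps)2\pi\sigma^2-(1+C\eps)\,a_\sigma\E k_t .
\]
We have $\Phi_0\ge0$, and $\Phi_T\le\pi(e_T+2\eps\sigma^2)$ by (\ref{eq:basic}). Summing over $t\le T$ and renaming $\eps$ proves (ii). Taking $T\to\infty$ along a subsequence with bounded $e_T$ gives the lower bound in (iii). Lemma~\ref{lem:sweep} gives the upper bound.
\end{IEEEproof}

\section{Results on the Energy-Tracking Tradeoff}
\label{sec:results}

\subsection{Equivalence of the noisy and noiseless models}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:equiv}]
Measure positions in units of $\sigma$. Dropping all terms with $t>T$ changes either optimum by at most $\sum_{t>T}2t\omega_t$, because a policy can sleep and estimate $0$ after time $T$. This sum tends to zero since $\E\tau^2<\infty$. We may therefore assume a finite horizon $T$ with $\omega_T>0$.

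\emph{Upper bound.} In the region model, the optimal remaining cost after a detection depends only on the time, by the Markov property and translation invariance. Until the next detection, a policy with a given random seed follows a fixed sequence of regions and estimates. Backward induction therefore gives a policy within $\eps$ of optimal that is described by sets $A_{s,t}$ of finite area and points $b_{s,t}$, for $0\le s<t\le T$. If the last detection was at time $s$, it activates $X_s+A_{s,t}$ and, after an erasure, estimates $X_s+b_{s,t}$. The increments $X_t-X_s$ are Gaussian, so at a further cost of $\eps$ we may replace each $A_{s,t}$ by a finite union of squares.

Run this policy in the noisy model with level-$0$ scans, using the last returned point in place of $X_s$. With probability $1-o(1)$, no scan is faulty and no increment $X_t-X_s$ lies within $3R_1/\sigma$ of the boundary of $A_{s,t}$. On this event the two policies detect in the same slots, and their estimates differ by at most $R_1/\sigma$. The estimates and the scanned areas are bounded uniformly for large $\sigma$, so the complementary event contributes $o(1)$. The expected normalized energy of a scan of $A_{s,t}$ tends to $|A_{s,t}|/(1-2\eps)$. Hence $\limsup V_\sigma(c)\le(V(c)+2\eps)/(1-2\eps)$.

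\emph{Lower bound.} For each $\sigma$, take a noisy policy within $o(1)$ of optimal. Comparison with always sleeping shows that $\sum_t\E k_t=O(\sigma^2/a_\sigma)$.

We simulate this policy in the region model. When it orders a list of readings, the simulator activates the set $A_t$ given by Lemma~\ref{lem:dilute}. If the simulator sees $X_t$, it generates the readings from their true law. Otherwise it generates pure noise.

To compare the two systems, embed the walk in a Brownian motion and let $\Xi=(X_{t-\eps},X_{t+\eps})_{1\le t\le T}$. Given $\Xi$, the $X_t$ are independent Gaussian vectors with covariance $(\eps/2)I$. In the original units, their densities $w_t$ are at most $1/(\eps\sigma^2)$. Condition on $\Xi$, the policy's random seed and the earlier readings. Relative to pure noise, the next readings then have density
\[
\int w_tL_x\,dx\quad\text{in the true system},\qquad\int_{A_t}w_tL_x\,dx+w_t(A_t^c)\quad\text{in the simulation}.
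\]
Put $\bar r=\int w_tr\le\chi_\sigma k_ta_\sigma/(\eps\sigma^2)$. By Lemma~\ref{lem:dilute} and the Cauchy--Schwarz inequality, the $L^1$ distance between these densities is at most
\[
2\big(w_t(A_t^c)-u\big)+\E_\infty|U-u|\le2\bar r+2\sqrt{\bar r}.
\]
Its expectation in the true system tends to zero. We can thus couple the systems, with the same $\Xi$ and seed, so that all readings agree except with probability at most $\delta_\sigma$, where $0<\delta_\sigma\to0$.

Two modifications control the cost when the coupling fails. First, if a requested region has normalized area above $\delta_\sigma^{-1/2}$, the simulator sleeps and estimates $0$ from then on. By Markov's inequality this happens with probability $o(1)$. The simulator's expected area in slot $t$ is now at most
\[
\frac{a_\sigma\E k_t}{(1-2\eps)\sigma^2}+\delta_\sigma^{1/2}.
\]
Second, the simulator projects its estimates onto the disc of a fixed radius $K$ about $0$. In each system, $X_t$ is at $L^2$ distance $\sqrt\eps$ from $\E[X_t\mid\Xi]$. Since projection is a contraction, the simulator's root mean squared error in slot $t$ exceeds that of the true policy by at most
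\[
2\sqrt\eps+\big(\E(|X_t|-K)_+^2\big)^{1/2}+o(1).
\]
Letting $\sigma\to\infty$, then $K\to\infty$, and then $\eps\to0$ gives $V(c)\le\liminf V_\sigma(c)$.
\end{IEEEproof}

\subsection{The saturation point}
As noted in \cite{avf}, it is optimal to leave every sensor asleep once energy is expensive enough. For long geometric lifetimes we can locate this price and find the optimal cost on the same scale.

\begin{corollary}
Let $\omega_t=q^t$ with $0<q<1$, and put $\lambda=\pi c(1-q)$. Let $V_{\rm off}=2q/(1-q)^2$ be the cost of always sleeping. Then
\[
V(c)\ge\min\{1,\lambda\}\,V_{\rm off},
\]
and the ratio of the two sides tends to one as $q\to1$ with $\lambda>0$ fixed.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{thm:simple},
\[
c\sum_tq^t\,\E|A_t|=c(1-q)\sum_Tq^T\sum_{t\le T}\E|A_t|\ge\lambda\sum_Tq^T(2T-e_T)_+ .
\]
Now $e_T+\lambda(2T-e_T)_+\ge2T\min\{1,\lambda\}$ and $\sum_T2Tq^T=V_{\rm off}$, which proves the bound. For $\lambda\ge1$ it is attained by sleeping. For $\lambda<1$, the policy of Lemma~\ref{lem:sweep} costs at most $(C_\eps+c(2\pi+\eps+o(1)))/(1-q)$. Divide by $V_{\rm off}$, and let $q\to1$ and then $\eps\to0$.
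\end{IEEEproof}

Saturation therefore occurs at $c\sim1/(\pi(1-q))$. By Theorem~\ref{thm:equiv}, the same limiting cost applies to the noisy model when $\sigma\to\infty$ first.

\begin{remark}
Under the observable-after-control (\QMDP) assumption of \cite{avf}, the controller learns $X_{t-1}$ for free and can achieve $e_t=2$ without sensing. The resulting lower bound on $V(c)$ is at most $2q/(1-q)$ at every price. For fixed $\lambda$, the true optimum is larger by a factor of the order of the mean lifetime.
\end{remark}

\subsection{The signal-strength model}
The continuous observation model of \cite{avf} has unit Gaussian noise and mean response $m(x)=10/(1+|x|^2)$. In the plane, $W=\frac12\int m^2=50\pi$. For a dense field of these sensors, Theorem~\ref{thm:noisy} gives
\[
\Emin=(1+o(1))\,\frac{\sigma^2\log\sigma^2}{25}\qquad(\sigma\to\infty).
\]
The error terms in our proof decay only logarithmically in $\sigma$, and one reading of this sensor carries up to $50$ nats. The formula should therefore not be used as a numerical approximation at moderate $\sigma$. Theorem~\ref{thm:noisy}(i) shows that $\Emin$ is positive for every $\sigma$.

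\section{Conclusions}
\label{sec:conc}
Tracking a planar Gaussian random walk with bounded average squared error requires a positive energy rate, however large the bound. We found this rate exactly for noiseless cells. For a dense field of noisy sensors satisfying (\ref{eq:assume}), we found it to leading order as $\sigma\to\infty$. In that limit the sensor affects the optimal tradeoff only through the equivalent area $W/\log\sigma^2$. We have not found $V(c)$ in closed form at general prices, nor the exact minimum rate for noisy sensors at fixed $\sigma$. Motion models with a velocity state also remain open.

\end{document}
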